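# Global Optimality of Implicit Hypergradient Descent for the Cross-Validated Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization parameters are often tuned by differentiating a validation loss through the training problem. This loss is nonconvex and nonsmooth, and convergence theory only promises a critical point. We show that, for the Lasso with isotropic Gaussian design in the proportional regime, a critical point is enough. With $n$ training observations and $d$ group-specific penalties, every critical point of the hold-out or $K$-fold loss in a fixed search box is within $O(d\log n/n)$ of the minimum over that box, in validation loss and in prediction risk. The signal need not be sparse, and $d$ may be as large as $o(n/\log n)$. The proof uses conservative implicit differentiation. All elements of the conservative gradient concentrate, uniformly in the penalties, around the gradient of a deterministic function, and this function satisfies a Polyak–Łojasiewicz inequality. Projected hypergradient descent therefore reaches any prescribed accuracy in a number of steps independent of $n$ and $d$. An example shows that isotropy cannot simply be dropped.

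## 1 Introduction

**Tuning by gradient descent.** When features come from several sources, it is natural to give each source its own Lasso penalty [6]. Grid search then has a cost exponential in the number $d$ of penalties. Path following, whose cost is studied in [12, 13, 18], concerns a single penalty. The practical alternative is to compute the derivative of the validation loss, called the *hypergradient*, by implicit differentiation [4, 8, 17]. Bolte, Le, Pauwels and Silveti-Falls [5] justified this computation with an implicit function theorem for conservative Jacobians, and deduced convergence to critical points. They did not study how good these points are.

**Can cross-validation be optimized globally?** Stephenson, Frangella, Udell and Broderick [19] raised this question. For ridge regression with one penalty, they showed that the leave-one-out loss can have several local minima, and they gave conditions for quasiconvexity.

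For the Lasso, the results we know concern *values* of the risk. Its limit under Gaussian design was found in [2] and extended to general covariance in [7]. For one penalty, Mousavi, Maleki and Baraniuk [15] proved that the limit is quasiconvex, and Miolane and Montanari [14] proved uniform convergence. For several penalties, Feng and Simon [9] bound the risk of a *global* minimizer of the validation loss. Local minimizers are studied in [10], for a different, cardinality-constrained model.

These results do not exclude bad local minima, even for $d=1$. A function can be uniformly close to a quasiconvex one and have local minima at every height.

**From values to conservative gradients.** We need to control derivatives at every point, including the kinks, where local minima may sit. The calculus of [5] describes all these derivatives by finitely many inverse Gram matrices, without qualification conditions. It also allows us to integrate them along any segment.

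We use the same linearized optimality system a second time, as the Jacobian of a change of variables from the data to the solution. This gives the joint law of the solution and of the matrices to be inverted. Related changes of variables appear in Zhou's estimator augmentation [22], in Kac–Rice analyses of smooth empirical risks [1], and in Bellec's conditioning on fitted quantities [3].

**Main contributions:**

— We prove that all implicit hypergradients lie within $O(\sqrt{d\log n/n})$ of an explicit deterministic gradient, uniformly over the search box (Theorem 1). The rate is optimal up to the logarithm.

— We prove a Polyak–Łojasiewicz inequality for the deterministic risk, with constants independent of $d$ (Theorem 2). This extends the one-dimensional result of [15] to any number of penalties and makes it quantitative.

— We deduce that every critical point of the actual cross-validation loss in the box is $O(d\log n/n)$-optimal (Theorem 3). Projected hypergradient descent succeeds from every initialization (Theorem 4).

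**Definitions and notation.** On $\mathbb R^p$ we use the normalized inner product $\langle a,b\rangle=a^Tb/n$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. Products of vectors are coordinatewise. Soft thresholding is $\eta(t;x)=\operatorname{sign}(t)(|t|-x)_+$, and $\varphi$, $\varphi_p$ are the standard Gaussian densities on $\mathbb R$, $\mathbb R^p$.

Fix a partition $I_1,\dots,I_d$ of $\{1,\dots,p\}$ into groups of arbitrary sizes. Let $\mathcal H\subset\mathbb R^p$ be the space of vectors that are constant on each group, and let $\Pi$ be the projection onto $\mathcal H$, which averages within groups. Gradients on $\mathcal H$ are taken for $\langle\cdot,\cdot\rangle$. For $L\ge1$, the search box is
$$\Lambda=\{\lambda\in\mathcal H:\ e^{-L}\le\lambda_j\le L\text{ for all }j\}.$$

A *conservative Jacobian* of a locally Lipschitz map is a set-valued map that is nonempty, locally bounded and graph-closed, and whose elements all satisfy the chain rule almost everywhere along every absolutely continuous curve. This property is preserved by sums, compositions and convex hulls [5].

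Positive constants $c,C$ depend only on $L$ and on the number $\gamma$ below, and may change from line to line. The symbol $\lesssim$ hides a constant depending on $\gamma$ alone.

## 2 Implicit hypergradients in high dimension

The proofs for this section are in Appendix B.

**The tuning problem.** For training data $(X,y)$ and $\lambda\in\mathcal H$ with positive entries, set
$$\hat\beta(\lambda)\in\operatorname*{argmin}_\beta\ \tfrac12\|y-X\beta\|_2^2+\sum_j\lambda_j|\beta_j|.$$

**Assumption 1.** Let $\gamma\ge1$ and $n\ge2$.

- The observations are independent copies of $(x,\,x^T\beta^\star+w)$, with $x\sim N(0,I_p/n)$ and $w\sim N(0,1)$ independent.
- We have $p\le\gamma n$ and $\|\beta^\star\|^2\le\gamma$.
- There are $K\le n$ fixed splits. Each has $n$ training observations and at least $n/\gamma$ other observations for validation.

Different splits may overlap, so hold-out validation and $K$-fold cross-validation with fixed $K$ are both covered. Unit noise variance is a choice of scale.

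Let $\hat\beta_k$ be the fit on split $k$. Its prediction risk is $R_k(\lambda)=1+\|\hat\beta_k(\lambda)-\beta^\star\|^2$. Let $\mathrm{CV}(\lambda)$ be the mean squared validation error, averaged over the splits, and put
$$\mathcal F=\{\mathrm{CV},R_1,\dots,R_K\},\qquad \varepsilon=\sqrt{d\log n/n}.$$

**The conservative Jacobian.** Write $r=y-X\hat\beta$, $s=\operatorname{sign}(X^Tr)$ and $\mathcal E=\{j:|X_j^Tr|=\lambda_j\}$. Let $G=X^TX$, with principal submatrices $G_T$. For $\xi\in\mathcal H$, define $J_T\xi=-G_T^{-1}(s\xi)_T$, extended by zero outside $T$. The following adapts [5, Proposition 5] to several penalties.

**Proposition 1 (Implicit differentiation).** *On the open set of penalties where $G_{\mathcal E}$ is invertible, $\hat\beta$ is unique and locally Lipschitz, with conservative Jacobian*
$$\operatorname{conv}\{J_T:\ \operatorname{supp}\hat\beta\subset T\subset\mathcal E\}.$$

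The chain rule then gives a convex-valued conservative gradient $D_F$ for each $F\in\mathcal F$. Its elements are the *hypergradients*. We call $\lambda$ *critical* if $0\in D_{\mathrm{CV}}(\lambda)$. By [5, Theorem 1], this includes all Clarke critical points, and hence all interior local minimizers.

**A deterministic risk.** For $z\sim N(0,1)$ and $x\ge0$, set
$$M(\mu,x)=\mathbb E(\eta(\mu+z;x)-\mu)^2,\qquad P(\mu,x)=\mathbb P(|\mu+z|>x),\qquad a=-\tfrac12\partial_xM.$$
Put $\bar M(\tau,\alpha)=\frac1n\sum_jM(\beta_j^\star/\tau,\alpha_j)$, and define $\bar P$ likewise. The fixed-point equations of [2, 7], in the unknowns $\tau,\rho>0$, read
$$\tau^{-2}+\bar M(\tau,\lambda/\rho)=1,\qquad \rho/\tau+\bar P(\tau,\lambda/\rho)=1. \tag{1}$$
Write $\mu=\beta^\star/\tau$ and $\alpha=\lambda/\rho$. Let $\mathbf a,\mathbf P\in\mathcal H$ be the group averages of $a(\mu_j,\alpha_j)$ and $P(\mu_j,\alpha_j)$. Set
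$$\zeta=\frac\rho\tau,\quad \bar a=\langle\alpha,\mathbf a\rangle,\quad Q=\zeta+\langle\alpha,\alpha\mathbf P\rangle,\quad \omega=\tau^{-2}+\frac1n\sum_j\mu_j^2\,(1-P(\mu_j,\alpha_j)).$$

**Proposition 2 (Deterministic hypergradient).** *For every positive $\lambda$, system (1) has a unique solution. The function $\mathcal R(\lambda)=\tau^2$ is smooth, with*
$$\nabla\mathcal R(\lambda)=-\frac{2\tau}{\zeta}\,\frac{Q\,\mathbf a-\bar a\,\alpha\mathbf P}{\omega Q+\bar a^2}. \tag{2}$$
*On $\Lambda$, this gradient is $C$-Lipschitz and its coordinates are bounded by $C$.*

**Theorem 1 (Uniform concentration of hypergradients).** *Under Assumption 1, suppose $\varepsilon\le c$. With probability at least $1-n^{-d}$, Proposition 1 applies throughout $\Lambda$ for every split, and every $F\in\mathcal F$ satisfies*
$$\sup_{\lambda\in\Lambda}|F(\lambda)-\mathcal R(\lambda)|\le C\varepsilon,\qquad \sup_{\lambda\in\Lambda}\ \sup_{v\in D_F(\lambda)}\|v-\nabla\mathcal R(\lambda)\|\le C\varepsilon.$$

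## 3 The landscape of cross-validation

The proofs for this section are in Appendix C. Let $\mathcal R^\star$ be the infimum of $\mathcal R$ over *all* positive penalties in $\mathcal H$.

**Theorem 2 (Polyak–Łojasiewicz inequality).** *For all $\lambda,\lambda'\in\Lambda$,*
$$c\|\nabla\mathcal R(\lambda)\|^2\le\mathcal R(\lambda)-\mathcal R^\star\le C\|\nabla\mathcal R(\lambda)\|^2,$$
$$\|\lambda-\lambda'\|\le C\big(\|\nabla\mathcal R(\lambda)\|+\|\nabla\mathcal R(\lambda')\|\big).$$

Conservativity lets us integrate the gradient bound of Theorem 1. This transfers Theorem 2 to the nonsmooth loss with error $\varepsilon^2$, although the values themselves are only known to within $\varepsilon$.

**Theorem 3 (No spurious critical points).** *On the event of Theorem 1, for all $\lambda\in\Lambda$, $v\in D_{\mathrm{CV}}(\lambda)$ and $F\in\mathcal F$,*
$$F(\lambda)-\min_\Lambda F\le C\Big(\|v\|^2+\frac{d\log n}{n}\Big).$$
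*The same bound holds for $\mathcal R(\lambda)-\mathcal R^\star$. Any two critical points in $\Lambda$ are at distance at most $C\varepsilon$.*

A small hypergradient thus certifies near-optimal prediction risk, whichever element the solver selects at a kink.

## 4 Tuning with projected hypergradient descent

The proofs for this section are in Appendix D.

**The boundary.** A group that carries no signal prefers an infinite penalty, so descent may stop on a face of $\Lambda$. Such points are also good once the box is wide. Let $N_\Lambda$ denote the normal cone.

**Proposition 3 (Constrained stationarity).** *There are $L_0,C_0$, depending only on $\gamma$, such that for $L\ge L_0$ and $\lambda\in\Lambda$,*
$$\mathcal R(\lambda)-\mathcal R^\star\le C_0Le^{-L/3}+C\operatorname{dist}\big(-\nabla\mathcal R(\lambda),N_\Lambda(\lambda)\big)^2.$$

**The algorithm.** Projection onto $\Lambda$ is coordinatewise clipping. With a step size $\nu>0$, iterate
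$$\lambda^{t+1}=\operatorname{proj}_\Lambda(\lambda^t-\nu v^t),\qquad v^t\in D_{\mathrm{CV}}(\lambda^t).$$
Because of our inner product, the partial derivative for group $g$ is multiplied by $n/|I_g|$. Each step costs one Lasso fit and one linear solve per split.

**Theorem 4 (Global convergence).** *Let $L\ge L_0$ and $\nu\le c$. On the event of Theorem 1, for every $\lambda^0\in\Lambda$, every choice of hypergradients, every $F\in\mathcal F$ and every $t$,*
$$F(\lambda^t)-\min_\Lambda F\le C_0Le^{-L/3}+C(e^{-c\nu t}+\varepsilon). \tag{3}$$
*This also holds with $\mathcal R^\star$ in place of $\min_\Lambda F$. If clipping never occurs, then $F(\lambda^t)-\min_\Lambda F\le C(e^{-c\nu t}+\varepsilon^2)$.*

Given an accuracy, choose $L$, then $\nu$, then $t$. None of these depends on $n$, $p$ or $d$, and the accuracy is reached as soon as $d\log n/n$ is small enough.

## 5 Where the guarantees stop

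**Unbounded penalties.** If all penalties exceed $\|X^Ty\|_\infty$ on every split, the fits and the hypergradient vanish, however strong the signal. Some cap on the penalties is therefore necessary.

**Unequal feature scales.** Take two groups with $|I_1|=\lfloor\kappa n\rfloor$ and $|I_2|=4|I_1|$. Let $\beta^\star_j=2$ on $I_1$ and $\beta_j^\star=0$ on $I_2$. Tie the penalties by $\lambda=(Nt,t)$. This is the ordinary one-parameter Lasso after dividing the features of $I_1$ by $N$.

Since $M(\mu,x)\le1+\mu^2$, system (1) gives $\tau,\rho=1+O(\kappa)$. Hence, as $\kappa\to0$ and uniformly for $t\in[N^{-2},N]$,
$$\mathcal R=1+\tfrac{|I_1|}{n}\,(H(t)+o(1)),\qquad H(t)=M(2,Nt)+4M(0,t).$$
The function $M(2,\cdot)$ starts at $1$ with negative slope and tends to $4$. It has a minimum $m\in(0,1)$, attained at some $x^*>0$. As $N\to\infty$, the values of $H$ at $N^{-2}$, $x^*/N$, $N^{-1/2}$ and $N$ tend to $5$, $4+m$, $8$ and $4$. Moreover $H\ge4+m-o(1)$ on $[N^{-2},N^{-1/2}]$.

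Fix $N$ large, then $\kappa$ small, and let $n\to\infty$. By Theorem 1, with probability tending to one, the tied loss has a local minimizer in $(N^{-2},N^{-1/2})$ with excess risk at least $m\kappa/2$. So Theorem 3 fails for general diagonal covariance, already for $d=1$. Freeing the two penalties removes this trap.

**The rate.** Take $K=1$, $p=n$, equal groups and $n$ validation points. Fix $\lambda\in\Lambda$, and let $v$ be the hypergradient built from $S=\operatorname{supp}\hat\beta$. Given the training data, $\langle v,\xi\rangle$ is an average of $n$ products of centered Gaussians. Its variance is therefore at least
$$4\|J_S\xi\|^2/n\ \ge\ 4\|X\|_{\rm op}^{-4}\|\xi_S\|^2/n.$$
Sum over an orthonormal basis of $\mathcal H$. Since $|S|\ge cn$ with high probability (Lemma 4), we get $\mathbb E\|v-\nabla\mathcal R(\lambda)\|^2\ge cd/n$.

## 6 Conclusion and future work

For the Lasso with isotropic Gaussian design, hold-out and $K$-fold cross-validation can be optimized globally by a local method, with almost linearly many penalties. Conservative implicit differentiation supplies both the derivatives that we control and the chain rule that turns this control into an oracle inequality.

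The guarantees refer to the training size $n$, and the dependence of the constants on $L$ is not optimized. Non-Gaussian designs and leave-one-out validation are not covered. It would also be useful to know which covariance structures preserve Theorem 2.

## A Soft thresholding

Let $Y=\mu+z$, write $\eta=\eta(Y;x)$, and let $f=-\partial_xP$ be the density of $|Y|$. Differentiation gives
$$a=f-xP=\mathbb E[\operatorname{sign}(Y)(\eta-\mu);\,|Y|>x],\qquad \partial_\mu M=2\mu(1-P). \tag{4}$$
In particular $M$ increases with $|\mu|$, and $M\le 1+\mu^2$.

Stein's identity gives $P=\mathbb E[z(\eta-\mu)]$. Hence $M-P=\mathbb E[(\mu-\eta)(Y-\eta)]$, where $Y-\eta$ is $Y$ clipped to $[-x,x]$. With $b=\mu\,\mathbb E[Y;|Y|\le x]\ge0$, we obtain
$$M-P=b-xa,\qquad M-P\le\mu^2-x\,\mathbb E|\eta|,\qquad \mu\,\partial_\mu P=\mu^2(1-P)-b. \tag{5}$$

We also use the following consequence of Gaussian decay.

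**(Reg)** For bounded $x$, the functions $P$, $a$ and $\mu^2(1-P)$ are bounded uniformly in $\mu$, and so are their images under $\partial_x$ and $\mu\partial_\mu$. Also $P(\mu,x)\ge P(0,x)>0$.

The next lemma is a quantitative form of the unimodality found in [15].

**Lemma 1.** *Let $\mu$ have any finitely supported law, and average $M,P,f,a$ over it. Put $\psi=-a/P$ and $\operatorname{gap}(x)=M(x)-\inf M$. For each $\bar x$, with constants independent of the law:*

1. *$\psi'\ge c(\bar x)>0$ on $[0,\bar x]$.*
2. *$\mathbb E|\eta|\ge P(x)/(x+2)$.*
3. *If $a(x)\ge0$, then $a(x)\le e^{-x^2/2}$ and $\operatorname{gap}(x)\le3a(x)$. Otherwise $\operatorname{gap}(x)\le\min\{x^2,\,2\psi(x)\mathbb E|Y|\}$.*
4. *$\operatorname{gap}(x)\le C(\bar x)\,a(x)^2$ on $[0,\bar x]$.*

**Proof.** Let $h=f/P$ be the hazard rate of $|Y|$, so that $\psi=x-h$. The ratio $f/\varphi=2\mathbb E[e^{-\mu^2/2}\cosh\mu x]$ is log-convex and nondecreasing on $[0,\infty)$. Thus $y:=-f'(x)/f(x)\le x$, and
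$$f(x+t)\ge f(x)e^{-yt-t^2/2}\qquad(t\ge0).$$
Integrating in $t$ gives $h(x)\le h_0(y)$, where $h_0$ is the standard Gaussian hazard rate. Now $h'=h(h-y)$. The function $t\mapsto t(t-y)$ is convex, zero at $0$ and positive at $h_0(y)$. Therefore
$$h'(x)\le h_0(y)(h_0(y)-y)=1-\operatorname{Var}(z\mid z>y).$$
This variance is positive and continuous in $y$, and tends to $1$ at $-\infty$. Item 1 follows.

Since $-1\le\psi(0)<0$, we have $h(x)\le x+1$. The same bound holds for $h_0$ on $[0,\infty)$, which is the case $\mu=0$. Hence $\mathbb E|\eta|=\int_x^\infty P\ge P(x)/h_0(x+1)$, which gives item 2.

Let $x^*\in(0,\infty]$ be the zero of $\psi$, with $x^*=\infty$ if there is none. Recall that $M'=2P\psi$.

Suppose $x\le x^*$. On $[0,x^*)$ we have $h(t)\ge t$, so $a(x)\le P(x)\le e^{-x^2/2}$ and
$$\operatorname{gap}(x)=2\int_x^{x^*}P|\psi|\le2a(x)\int_0^{x^*-x}e^{-t^2/2}\,dt\le3a(x)\min(1,x^*-x).$$
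Suppose $x>x^*$. Then $\operatorname{gap}(x)=2\int_{x^*}^xP\psi$ is at most each of $x^2$, $2\psi(x)\mathbb E|Y|$ and $2\psi(x)(x-x^*)$. This proves item 3.

By item 1 on $[0,\bar x+1]$, the factors $\min(1,x^*-x)$ and $x-x^*$ are at most $C(\bar x)|\psi(x)|$. Since $P(x)\ge P(0,\bar x)$, item 4 follows. ∎

## B Results from Section 2

### B.1 Proof of Proposition 1

We use [5, Corollary 1], which states the following. Suppose a map vanishes at a point where its conservative Jacobian is convex, and $B$ is invertible for each element $[A\ B]$ there. Then the equation has a local Lipschitz solution with conservative Jacobian $\{-B^{-1}A\}$.

The residual is unique and continuous in $\lambda$, by (11) below. So the rank condition is open, and it implies that $\hat\beta$ is unique. The solution is the zero of $\beta-\eta(\beta+X^T(y-X\beta);\lambda)$. At the solution, this map has the convex conservative Jacobian
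$$[A\ B]=\big[\operatorname{diag}(qs)\quad I-\operatorname{diag}(q)(I-G)\big],$$
where $q_j=1$ on the support, $q_j=0$ outside $\mathcal E$, and $q_j\in[0,1]$ otherwise.

At a vertex $q=\mathbf 1_T$, we have $\det B=\det G_T>0$ and $-B^{-1}A=J_T$. Row $j$ of $[A\ B]$ depends only on $q_j$, affinely. By Cramer's rule, $\det B$ and $\operatorname{adj}(B)A$ are multi-affine in $q$. Hence $\det B>0$ for all admissible $q$, and $-B^{-1}A$ is a convex combination of the $J_T$. ∎

### B.2 The fixed-point system

**Lemma 2.** *System (1) has a unique solution. For $\lambda\in\Lambda$ it satisfies*
$$1\le\tau\lesssim e^{L/3},\qquad e^{-L}\lesssim\rho\le\sqrt{1+\gamma},\qquad \zeta+\bar a\ge\tau^{-2}.$$
*If $\tau'\ge1$ and $0<\rho'\le C$ satisfy both equations up to an error $\delta\le c$, then $|\tau'-\tau|+|\rho'-\rho|\le C\delta$.*

**Proof.** *Existence.* Put $t=1/\tau$. For fixed $\rho$, the function $t^2+\bar M$ is strictly increasing in $t\ge0$. Let $t(\rho)\in[0,1]$ be the point where it equals $1$, or $0$ if it starts above $1$. Then $\chi(\rho)=\rho t(\rho)+\bar P-1$ is continuous and tends to $-1$ as $\rho\to0$. By (5),
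$$\bar P>\bar M-\gamma t^2\ge1-(1+\gamma)t^2.$$
So $\chi>0$ whenever $t=0$ or $\rho\ge1+\gamma$. Thus $\chi$ has a zero, at which $t>0$.

*Bounds.* Consider a solution up to error $\delta\ge0$, with $\tau\ge1$, and put $\alpha_-=e^{-L}/\rho$. Inequality (5), Lemma 1(2) and Markov's inequality give
$$\frac\rho\tau+\bar P\,\frac{\alpha_-}{\alpha_-+2}\le\frac{1+\gamma}{\tau^2}+2\delta,\qquad \bar P\alpha_-^2\le2\gamma. \tag{6}$$
Take $\delta=0$ first. Then $\rho\tau\le1+\gamma$ and $\rho\le\tau$, which bounds $\rho$ from above.

- If $\bar P\le1/2$, then $\rho\ge\tau/2\ge1/2$ and $\tau\lesssim1$.
- If $\bar P>1/2$, then (6) gives $\rho\gtrsim e^{-L}$ and $\tau^2\lesssim1+\rho e^L\lesssim1+e^L/\tau$. Hence $\tau\lesssim e^{L/3}$.

For $\delta\le c$ and $\rho\le C$, the same two cases give $\tau\le C$ and $\rho\ge c$. In the second case we use $\alpha_-\ge c$.

For an exact solution, (1) and (5) also give
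$$\zeta+\bar a=\tau^{-2}+\frac1n\sum_jb(\mu_j,\alpha_j)\ge\tau^{-2}. \tag{7}$$

*Uniqueness and stability.* We use the saddle function of [14],
$$\Phi(\tau,\rho)=\frac\rho2\Big(\tau+\frac1\tau\Big)-\frac{\rho^2}2+\frac1n\sum_j\mathbb E\min_{v\in\mathbb R}\Big\{\frac{\rho v^2}{2\tau}-\rho zv+\lambda_j|\beta^\star_j+v|\Big\}.$$
The sum is convex in $\tau$ and concave in $\rho$. Thus $\Phi_{\tau\tau}\ge\rho/\tau^3$ and $\Phi_{\rho\rho}\le-1$, and $(\Phi_\tau,-\Phi_\rho)$ is strongly monotone on compact rectangles of $(0,\infty)^2$. Finally,
$$\Phi_\tau=\tfrac\rho2(1-\tau^{-2}-\bar M),\qquad \Phi_\rho=\tau(1-\bar P)-\rho-\tfrac\tau2(1-\tau^{-2}-\bar M).$$
These vanish at solutions and are $O(\delta)$ at approximate solutions, which proves both claims. ∎

**Proof of Proposition 2.** Linearize (1) in a direction $\xi\in\mathcal H$. With $U=-\dot\tau/\tau$ and $V=\dot\rho/\rho$, we have $\dot\mu=U\mu$ and $\dot\alpha=\xi/\rho-V\alpha$. By (5) and (7), $\frac1n\sum_j\mu_j\partial_\mu P=\omega-\zeta-\bar a$. Using (4), the two equations become
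$$\omega U=\langle\mathbf a,\dot\alpha\rangle,\qquad \zeta V+(\omega-\bar a)U=\langle\mathbf a+\alpha\mathbf P,\dot\alpha\rangle.$$
Equivalently,
$$\omega U+\bar aV=\langle\mathbf a,\xi\rangle/\rho,\qquad -\bar aU+QV=\langle\alpha\mathbf P,\xi\rangle/\rho.$$
The determinant $\omega Q+\bar a^2$ is at least $\zeta/\tau^2>0$, so the smooth implicit function theorem applies. The identity $\dot{\mathcal R}=-2\tau^2U$ gives (2).

On $\Lambda$, Lemma 2 and (Reg) bound all coefficients and keep the determinant above $c$. Hence $\tau$ and $\rho$ are $C$-Lipschitz in $\lambda$. By (Reg), every factor in (2) is then bounded coordinatewise and $C$-Lipschitz for $\|\cdot\|$. ∎

### B.3 The joint law of the fit and the Gram matrix

Fix one training set and one $\lambda\in\Lambda$. Almost surely, the solution is unique and its active columns are independent [20]. Define its *state* $(\beta,u,\rho,G)$ by
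$$\beta=\hat\beta,\qquad \rho=\|r\|_2/\sqrt n,\qquad u=X^Tr/\rho.$$
For any state, write $S=\operatorname{supp}\beta$, $e=\beta-\beta^\star$ and $R=1+\|e\|^2$. In this subsection and the next, $\tau$ and $\rho$ are variables and need not solve (1).

Let $\Omega_0$ be the event that $\|X\|_{\rm op}\le C$ and $1/2\le\|y\|_2/\sqrt n\le C$. It has probability at least $1-Ce^{-cn}$. On $\Omega_0$,
$$\|\beta\|_1\le Cn,\qquad R\le Cn,\qquad \|u\|_2^2\le Cn,\qquad c/\sqrt n\le\rho\le C. \tag{8}$$
The upper bounds follow from the bound on $X$ and from comparing the objective with its value at $0$. For the lower bound, either $r=y$, or $|X_j^Tr|=\lambda_j$ for some $j$.

Given $\tau,\rho>0$, define a *reference state* as follows. Draw $z\sim N(0,I_p)$ and set
$$\beta=\eta(\beta^\star+\tau z;\,\tau\lambda/\rho),\qquad u=z-e/\tau,\qquad G=uu^T/n+Z^TZ.$$
Given $z$, the matrix $Z$ has $n-1$ independent rows with law $N(0,\Gamma/n)$, where $\Gamma=I-ee^T/(nR)$.

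**Lemma 3 (Change of variables).** *For every Borel set $\mathcal B$ of states,*
$$\mathbb P(\Omega_0,\ \text{state}\in\mathcal B)\le Cn^5\sup_{\tau\ge1,\ 0<\rho\le C}\mathbb E_z\Big[\mathbf 1_{\mathcal C}\;e^{-n(\sqrt{1-|S|/n}-\sqrt{\rho/\tau})^2}\;\mathbb P_Z(\mathcal B)^{1/2}\Big],$$
*where the right side refers to the reference state and $\mathcal C=\{0\le R-\tau^2<1/n,\ |S|\le n\}$.*

**Proof.** *Step 1: the density.* Fix a support $S$ of size $k\le n$ and signs $s_S$. The optimality equations say that $(r,\beta_S)$ is a zero of
$$\Psi(r,\beta_S)=\big(y-X_S\beta_S-r,\ X_S^Tr-\lambda_Ss_S\big).$$
This field is affine, its Jacobian has absolute determinant $\det G_S$, and its value is a nondegenerate Gaussian vector when $r\ne0$. For a Borel function $H\ge0$ of the point and the data, the Kac–Rice formula [11] reads
$$\mathbb E\sum_{\text{nondegenerate zeros}}H=\int\mathbb E[H\det G_S\mid\Psi=0]\;p_\Psi(0)\,dr\,d\beta_S,$$
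where $p_\Psi$ is the density of $\Psi(r,\beta_S)$.

In our case this is easy to justify. The area formula gives the identity at almost every level in place of $0$. For continuous $H$ compactly supported in $\{r\ne0,\det G_S\ne0\}$, both sides are continuous in the level. So the two measures agree at level $0$.

Fix $r=\sqrt n\rho\,\hat r$ with $\|\hat r\|_2=1$. Split $X$ and the noise $w$ along $\hat r$ and its orthogonal complement. The pieces $u=\sqrt nX^T\hat r\sim N(0,I_p)$, $w_0=\hat r^Tw$, $Z$ and $w_\perp$ are independent, and $G=uu^T/n+Z^TZ$. The condition $\Psi=0$ becomes
$$w_\perp=Ze,\qquad w_0=\sqrt n\,(\rho+\langle u,e\rangle),\qquad \rho u_S=\lambda_Ss_S.$$
The vector $w_\perp-Ze$ has density $(2\pi R)^{-(n-1)/2}$ at zero. Conditioning on its vanishing gives $Z$ its reference law. After integrating out $\hat r$, the integrand in the variables $(\rho,\beta_S,u_{S^c})$ is
$$|\mathbb S^{n-1}|\,n^{n/2}\rho^{n-1-k}(2\pi R)^{-\frac{n-1}2}\,\varphi_p(u)\,\varphi(w_0)\;\mathbb E_Z[\mathbf 1_{\mathcal B}\det G_S]. \tag{9}$$
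The domain is given by $s_j\beta_j>0$ on $S$ and $\rho|u_j|\le\lambda_j$ off $S$. We may also impose (8).

*Step 2: the determinant.* Write $Z_S=N\Gamma_S^{1/2}/\sqrt n$ with $N$ standard Gaussian, and rotate $\Gamma_S^{-1/2}u_S$ onto the first axis. Since $\det\Gamma_S\le1$ and $(\det\Gamma_S)\Gamma_S^{-1}\preceq I$,
$$n^k\det G_S\le\det(N^TN)+\|u\|_2^2\det(N'^TN'),$$
where $N'$ is $N$ without its first column. These determinants are products of independent variables $\chi^2_{n-1},\chi^2_{n-2},\dots$ [16], and $\mathbb E(\chi^2_m)^2\le(m+1)^2$. By Cauchy–Schwarz,
$$\mathbb E_Z[\mathbf 1_{\mathcal B}\det G_S]\le(1+\|u\|_2^2)\,\frac{n!}{(n-k)!\,n^k}\;\mathbb P_Z(\mathcal B)^{1/2}.$$
This bound is trivial for $k=0$.

*Step 3: the Gaussian vector.* Partition the domain according to the value $\tau^2\in1+\frac1n\mathbb Z_{\ge0}$ with $0\le R-\tau^2<1/n$. By (8) there are at most $Cn^2$ pieces.

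On each piece, substitute $z=u+e/\tau$. The optimality conditions say exactly that $(\beta,u)$ is the reference pair generated by $z$. Different $(S,s_S)$ give disjoint sets of $z$, and $d\beta_S\,du_{S^c}=\tau^k\,dz$.

Expand $\|z\|_2^2$ and apply $x/\tau-x^2/2\le1/(2\tau^2)$ to $x=\rho+\langle u,e\rangle$. This gives
$$\varphi_p(u)\varphi(w_0)\le(2\pi)^{-1/2}\varphi_p(z)\exp\Big(\frac{nR}{2\tau^2}-\frac{n\rho}\tau\Big).$$
Thus $\tau^k$ times (9) is at most $\varphi_p(z)\,\mathbb P_Z(\mathcal B)^{1/2}$ times
$$\frac{(1+\|u\|_2^2)\sqrt R}{\rho}\cdot\frac{|\mathbb S^{n-1}|\,e^{n/2}\,n!}{(2\pi n)^{n/2}}\cdot\Big(\frac{\tau^2}R\,e^{R/\tau^2-1}\Big)^{n/2}\cdot\frac{(n\rho/\tau)^{n-k}e^{-n\rho/\tau}}{(n-k)!}.$$
The first factor is at most $Cn^{3/2}/\rho$, by (8). The second is at most $Cn$, by Stirling's formula. The third is at most $e^{1/2}$. For the fourth, use $x^le^{-x}/l!\le e^{-(\sqrt x-\sqrt l)^2}$. Finally $\int d\rho/\rho\le C\log n$ by (8). Summing over the pieces proves the lemma. ∎

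### B.4 One value of the penalties

Put $\delta=5\varepsilon$. For a state, let $s=\operatorname{sign}(u)$ and
$$A=\{j:\ |\beta_j|+\lambda_j-\rho|u_j|\le1/n\}.$$
These are the coordinates close to a kink. Call $T$ *nearby* if $S\setminus A\subset T\subset S\cup A$.

**Lemma 4.** *Fix $\lambda\in\Lambda$. On $\Omega_0$, outside an event of probability at most $Cn^5e^{-n\delta^2}$:*

1. *$|R-\mathcal R(\lambda)|\le C\delta$, and $|S|/n$ is within $C\delta$ of the value of $\bar P$ in (1).*
2. *$|A|\le4n\delta^2$ and $G_{S\cup A}\succeq cI$.*
3. *$|2\langle e,J_T\xi\rangle-\langle\nabla\mathcal R(\lambda),\xi\rangle|\le C\delta\|\xi\|$ for all nearby $T$ and all $\xi\in\mathcal H$.*

**Proof.** Let $\mathcal B$ be the set of states violating one of the items. For each $(\tau,\rho)$, we bound the expectation in Lemma 3 by $Ce^{-n\delta^2}$. The concentration inequalities used are standard [21].

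*Step 1: locating $(\tau,\rho)$.* The map $z\mapsto e/\tau$ is 1-Lipschitz. Gaussian concentration and Hoeffding's inequality give
$$\|e/\tau\|=\bar M^{1/2}+O(\delta),\qquad |S|/n=\bar P+O(\delta),$$
except with probability $Ce^{-n\delta^2}$. On $\mathcal C$ we have $\|e/\tau\|^2=1-\tau^{-2}+O(1/n)$. The exponential weight is at most $e^{-n\delta^2}$ unless $1-|S|/n=\rho/\tau+O(\delta)$.

We are therefore done unless $(\tau,\rho)$ solves (1) up to $C\delta$. In that case Lemma 2 places it within $C\delta$ of the exact solution. By (Reg), the quantities in (2) at the two points differ by $O(\delta)$, so we need not distinguish them.

*Step 2: the randomness of $z$.* The event $j\in A$ confines $z_j$ to a set of length at most $C/n$. Hence
$$\mathbb E\exp\Big(\tfrac14\sum_{j\in A}(1+z_j^2)\Big)\le(1+C/n)^p\le C.$$
Except with probability $Ce^{-n\delta^2}$, the sum is at most $4n\delta^2$. Since $|e_j|\le C(1+|z_j|)$, we then have $|A|\le4n\delta^2$ and $\|e_A\|\le C\delta$.

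The vectors $\mathbf 1_S$ and $(se)_S/\tau$ each have independent, uniformly sub-Gaussian coordinates. Their means are $P(\mu_j,\alpha_j)$ and $a(\mu_j,\alpha_j)$, by (4). Since $\Pi$ has rank $d\le n\delta^2$, their projections are within $C\delta$ of $\mathbf P$ and $\mathbf a$, with the same exceptional probability. Bernstein's inequality likewise gives $\|e_S/\tau\|^2=1-\omega+O(\delta)$.

Replacing $S$ by a nearby $T$ changes only coordinates in $A$. Also $u_j=s_j\alpha_j+O(1/n)$ on $T$. So on $\mathcal C$, for $v=(s\xi)_T$ with $\xi\in\mathcal H$ and $\|\xi\|\le1$, the following hold up to $O(\delta)$:
$$\begin{gathered}\langle e_T,v\rangle\approx\tau\langle\mathbf a,\xi\rangle,\qquad \langle u_T,v\rangle\approx\langle\alpha\mathbf P,\xi\rangle,\qquad \langle e_T,u_T\rangle\approx\tau\bar a,\\ \|u_T\|^2\approx Q-\zeta,\qquad 1-\|e_T\|^2/R\approx\omega,\qquad 1-|T|/n\approx\zeta.\end{gathered} \tag{10}$$

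*Step 3: the randomness of $Z$.* Fix such a $z$. We have $\Gamma\succeq I/R\succeq cI$ and $|S\cup A|\le(1-c)n$. The smallest singular value bound for Gaussian matrices gives $G_{S\cup A}\succeq cI$, except with probability $Ce^{-cn}$.

Let $W=Z_T^TZ_T$. For fixed $x\ne0$, the Wishart identity [16, Theorem 3.2.12] gives
$$\frac{x^T\Gamma_T^{-1}x}{x^TW^{-1}x}\sim\frac{\chi^2_{n-|T|}}{n}.$$
Apply it on a $1/4$-net of the unit sphere of the span of $e_T$, $u_T$ and $(s\mathcal H)_T$, for every nearby $T$. This involves at most $2^{|A|}9^{d+2}\le e^{Cn\delta^2}$ vectors. Except with probability $Ce^{-2n\delta^2}$, all $x,x'$ in each of these spaces satisfy
$$\langle x,W^{-1}x'\rangle=\zeta^{-1}[x,x']+O(\delta\|x\|\|x'\|),$$
where
$$[x,x']:=\langle x,\Gamma_T^{-1}x'\rangle=\langle x,x'\rangle+\frac{\langle x,e_T\rangle\langle x',e_T\rangle}{R-\|e_T\|^2}.$$

Since $G_T=W+u_Tu_T^T/n$, the Sherman–Morrison formula gives
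$$\langle e_T,G_T^{-1}v\rangle=\frac1\zeta\Big([e_T,v]-\frac{[e_T,u_T]\,[u_T,v]}{\zeta+[u_T,u_T]}\Big)+O(\delta).$$
By (10), again up to $O(\delta)$,
$$[e_T,v]\approx\frac{\tau\langle\mathbf a,\xi\rangle}\omega,\qquad [e_T,u_T]\approx\frac{\tau\bar a}\omega,$$
$$[u_T,v]\approx\Big\langle\alpha\mathbf P+\frac{\bar a}\omega\mathbf a,\ \xi\Big\rangle,\qquad \zeta+[u_T,u_T]\approx Q+\frac{\bar a^2}\omega.$$
All denominators are at least $c$. Substituting,
$$\langle e_T,G_T^{-1}v\rangle=\frac\tau\zeta\,\frac{\langle Q\mathbf a-\bar a\,\alpha\mathbf P,\ \xi\rangle}{\omega Q+\bar a^2}+O(\delta).$$
Comparison with (2) gives item 3. ∎

### B.5 Proof of Theorem 1

Fix a split and work on $\Omega_0$. Take an $n^{-5}$-net of $\Lambda$ for the supremum norm, with at most $n^{6d}$ points. Since $n\delta^2=25d\log n$, Lemma 4 holds at all of them, except with probability $Cn^{-14d}$.

*From the net to the box.* Let $\lambda'\in\Lambda$, let $\lambda$ be a closest net point, and let $\beta'$ be any solution at $\lambda'$. Adding the two optimality inequalities gives
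$$\|X(\beta-\beta')\|_2^2\le\sum_j(\lambda_j-\lambda_j')(|\beta'_j|-|\beta_j|). \tag{11}$$
By (8), the residuals differ by at most $Cn^{-2}$ in Euclidean norm. By the definition of $A$, we get $\mathcal E(\lambda')\subset S\cup A$, and the signs agree on $S\cup A$.

Because $G_{S\cup A}\succeq cI$, Proposition 1 applies at $\lambda'$, and $\|\beta'-\beta\|_2\le Cn^{-2}$. In particular $S\setminus A\subset\operatorname{supp}\beta'$. Every $T$ in the conservative Jacobian at $\lambda'$ is therefore nearby for $\lambda$, with the same $J_T$. Lemma 4 now gives both bounds for $R_k$.

*The validation data.* Condition on the training set. By the previous step, at most $n^{6d}2^{4n\delta^2}\le e^{Cn\delta^2}$ pairs $(T,s_T)$ occur over $\Lambda$. Let $X'$ and $w'$ be the validation design and noise, with $n'\ge n/\gamma$ rows, and set
$$\mathcal L(b_0,b)=(b_0w'-X'b)/\sqrt{n'}.$$
For the norm $(b_0^2+\|b\|^2)^{1/2}$, this is a standard Gaussian matrix divided by $\sqrt{n'}$.

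Whenever a pair $(T,s_T)$ occurs, $\hat\beta=G_T^{-1}X_T^Ty+J_T\lambda$. So $(1,e)$ and all $(0,J_T\xi)$ lie in a space of dimension at most $d+1$ that depends only on the pair. Except with probability $Ce^{-n\delta^2}$, the map $\mathcal L$ preserves inner products of unit vectors up to $C\delta$ on all these spaces.

The validation error is $\|\mathcal L(1,e)\|_2^2$, and its hypergradient applied to $\xi$ is $2\mathcal L(1,e)^T\mathcal L(0,J_T\xi)$. Since $\|J_T\xi\|\le C\|\xi\|$, these are within $C\delta$ of $R$ and within $C\delta\|\xi\|$ of $2\langle e,J_T\xi\rangle$, respectively.

The bounds pass to convex hulls and to averages over splits. A union bound over the $K\le n$ splits concludes the proof. ∎

## C Results from Section 3

**Proof of Theorem 2.** Apply Lemma 1 in each group to the empirical law of $(\mu_j)_{j\in I_g}$, and put
$$\Delta=\sum_g\frac{|I_g|}n\operatorname{gap}_g(\alpha_g).$$
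Consider any other positive penalty whose solution has $\tau'\le\tau$. Since $M$ increases with $|\mu|$,
$$1-\tau'^{-2}=\bar M(\tau',\alpha')\ge\bar M(\tau,\alpha')\ge\bar M(\tau,\alpha)-\Delta=1-\tau^{-2}-\Delta.$$
Hence
$$\frac1{\mathcal R^\star}-\frac1{\mathcal R(\lambda)}\le\Delta. \tag{12}$$

Put $\theta=\bar a/Q$. By (2), $-\nabla\mathcal R$ equals a scalar in $[c,C]$ times the vector
$$D=\mathbf a-\theta\,\alpha\mathbf P,\qquad\text{which satisfies}\qquad \langle\alpha,D\rangle=\theta\zeta. \tag{13}$$
Thus $|\theta|\le C\|D\|$, and then $\|\mathbf a\|\le C\|\nabla\mathcal R\|$. Lemma 1(4) gives $\Delta\le C\|\mathbf a\|^2$. Together with (12), this is the upper bound.

For the lower bound, take a gradient step with a small constant step size. The coordinates of the gradient are bounded, so the step stays in the box with parameter $L+1$. By Proposition 2 on that box, it decreases $\mathcal R$ by at least $c\|\nabla\mathcal R\|^2$.

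For the last inequality, let $\sigma=\|\nabla\mathcal R(\lambda)\|+\|\nabla\mathcal R(\lambda')\|$, which is at most $C$. The upper bound gives $|\tau-\tau'|\le C\sigma$. The vector $\psi(\tau,\alpha)=-\mathbf a/\mathbf P$ has norm at most $C\sigma$ at both points, and it is Lipschitz in $\tau$ by (Reg). So $\|\psi(\tau,\alpha)-\psi(\tau,\alpha')\|\le C\sigma$, and Lemma 1(1) yields $\|\alpha-\alpha'\|\le C\sigma$. Finally, $\lambda=\tau(1-\bar P(\tau,\alpha))\,\alpha$ is Lipschitz in $(\tau,\alpha)$. ∎

**Proof of Theorem 3.** Write $E=\mathcal R-\mathcal R^\star$ and $\sigma=\|v\|+\varepsilon$. Theorem 1 gives $\|\nabla\mathcal R(\lambda)\|\le C\sigma$. By Theorem 2, $E(\lambda)\le C\sigma^2$ and
$$\|\lambda-\lambda'\|\le C\big(\sigma+E(\lambda')^{1/2}\big)\qquad\text{for all }\lambda'\in\Lambda.$$
The field $D_F-\nabla\mathcal R$ is conservative for $F-\mathcal R$ and bounded by $C\varepsilon$. Integrating it along the segment from $\lambda'$ to $\lambda$ gives
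$$F(\lambda)-F(\lambda')\le C\sigma^2-E(\lambda')+C\varepsilon\big(\sigma+E(\lambda')^{1/2}\big)\le C\sigma^2.$$
At a critical point, $\|\nabla\mathcal R\|\le C\varepsilon$. The distance bound then follows from Theorem 2. ∎

## D Results from Section 4

**Proof of Proposition 3.** Since $\mathcal R\le C$ on $\Lambda$, it suffices to find $\delta_0=\delta_0(\gamma,L)>0$ such that a distance at most $\delta_0$ implies $\mathcal R-\mathcal R^\star\lesssim Le^{-L/3}$.

Under this condition, there is $\xi\in\mathcal H$ with $\|\xi\|\le C\delta_0$ such that the vector $D$ of (13) satisfies
$$D_g\le|\xi_g|\ \text{ if }\lambda_g<L,\qquad D_g\ge-|\xi_g|\ \text{ if }\lambda_g>e^{-L}.$$
By Cauchy–Schwarz, the contribution of $\xi$ to each sum below is at most $C\delta_0$. We choose $\delta_0$ so that these contributions are at most $e^{-3L}$.

Put $\alpha_+=L/\rho$ and $\alpha_-=e^{-L}/\rho$. Lemma 2 gives $\zeta\gtrsim e^{-4L/3}$ and $\alpha_+\ge L/\sqrt{1+\gamma}$. Therefore
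$$(1+\alpha_+)e^{-\alpha_+^2/2}\lesssim e^{-3L}.$$
Since $\frac1n\sum_j\mathbb E(\mu_j+z)^2\le2\gamma$, the quantities $Q$, $\langle\alpha,\mathbf P\rangle$ and $\frac1n\sum_j\mathbb E|\mu_j+z|$ are all $\lesssim1$.

*Upper bound on $\theta$.* Suppose $\theta\ge0$. When $\lambda_g=L$, Lemma 1(3) gives $D_g\le\mathbf a_g\le e^{-\alpha_+^2/2}$. Then (13) gives $\theta\zeta\lesssim e^{-3L}$. So in all cases $\max(\theta,0)\lesssim e^{-L}$.

Now use $\zeta+\theta Q\ge\tau^{-2}\gtrsim e^{-2L/3}$. For $L\ge L_0$ it follows that $\zeta\ge\tau^{-2}/2$, that is, $\rho\ge1/(2\tau)$. Hence
$$\zeta\gtrsim e^{-2L/3},\qquad \alpha_-\lesssim e^{-2L/3},\qquad \alpha_+\lesssim Le^{L/3}.$$

*Lower bound on $\theta$.* Suppose $\theta<0$. When $\lambda_g=e^{-L}$, we have $D_g\ge\mathbf a_g\ge-\alpha_-$. Then (13) gives $|\theta|\zeta\lesssim\alpha_-^2+e^{-3L}$. So in all cases $|\theta|\lesssim e^{-2L/3}$.

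*The gaps.* We apply Lemma 1(3) to three kinds of groups.

- If $\mathbf a_g\ge0$, the gap is at most $3\mathbf a_g\le3\big(e^{-\alpha_+^2/2}+|\theta|\alpha_g\mathbf P_g+|\xi_g|\big)$.
- If $\mathbf a_g<0$ and $\lambda_g=e^{-L}$, the gap is at most $\alpha_-^2$.
- If $\mathbf a_g<0$ and $\lambda_g>e^{-L}$, the gap is at most $2\psi_g\,\mathbb E|Y|$, with $\psi_g\le|\theta|\alpha_++C|\xi_g|$.

Summing gives $\Delta\lesssim Le^{-L/3}$. Lemma 2 with $L=1$ shows that $\mathcal R^\star\lesssim1$. After increasing $L_0$ if necessary, (12) gives the claim. ∎

**Proof of Theorem 4.** Let $\nu$ be at most the inverse of the Lipschitz constant of $\nabla\mathcal R$. Write $E_t=\mathcal R(\lambda^t)-\mathcal R^\star$ and $b_t=\lambda^{t+1}-\lambda^t$. The projection satisfies $\langle v^t,b_t\rangle\le-\|b_t\|^2/\nu$. By Theorem 1 and smoothness,
$$E_{t+1}\le E_t-\frac{\|b_t\|^2}{4\nu}+C\nu\varepsilon^2.$$
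The vector $m_t=-v^t-b_t/\nu$ lies in $N_\Lambda(\lambda^{t+1})$, and
$$\|\nabla\mathcal R(\lambda^{t+1})+m_t\|\le2\|b_t\|/\nu+C\varepsilon.$$
With $\kappa=C_0Le^{-L/3}$, Proposition 3 therefore gives
$$(1+c\nu)(E_{t+1}-\kappa)\le E_t-\kappa+C\nu\varepsilon^2.$$
Hence $E_t\le\kappa+C(e^{-c\nu t}+\varepsilon^2)$. The bound on values in Theorem 1 gives (3) and its version with $\mathcal R^\star$.

If clipping never occurs, then $m_t=0$, and Theorem 2 allows $\kappa=0$. The lower bound of Theorem 2 and Theorem 1 then give $\|v^t\|^2\le C(e^{-c\nu t}+\varepsilon^2)$. Theorem 3 concludes the proof. ∎
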